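# Learning to Generate from Black-Box Filters and Sanitizers in Polynomial Time

Claude

*Autonomous unpublished manuscript*

***Abstract*—Regular expression filters cannot be learned in time polynomial in their size, even with membership and equivalence queries, unless standard cryptographic assumptions fail. We show that the barrier disappears if the learner is asked for a generator of the target language that may keep querying the target. For every language of length-m strings accepted by an n-state nondeterministic automaton, a polynomial time algorithm learns an almost uniform generator and estimates the size of the language. It uses membership queries and O(nm² log|Σ|) positive counterexamples, which may be chosen adversarially. The result also covers the inputs that defeat a finite state sanitizer, with no bound on lookahead, and the inputs on which two single-valued sanitizers differ.**

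**The counterexamples can be replaced by positive examples from an arbitrary distribution. For context-free languages, we show that uniform examples and membership queries suffice for approximate counting in polynomial time, without access to a grammar.**

## I. Introduction

Filters and sanitizers often have to be audited without their source code. Argyros, Stais, Kiayias and Keromytis [1] proposed doing so with automata learning. The cost of their algorithms depends on the deterministic automaton of a filter, which can be exponentially larger than its regular expression. Their sanitizers must have bounded lookahead. Their grammar-based equivalence oracle supplies only positive counterexamples, and the resulting model carries no guarantee.

For a learner that must output a classifier, some such restriction is necessary. Angluin and Kharitonov [3] proved, under cryptographic assumptions, that nondeterministic finite automata (NFAs) cannot be predicted in polynomial time with membership queries.

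An auditor, however, already has a classifier, namely the target. What the target does not provide is a way to *produce* the strings that trigger a rule, defeat a sanitizer or separate two implementations, or to tell how many there are. Such strings are typically exponentially numerous and exponentially rare. Even when an NFA for them is given, polynomial time sampling and approximate counting were open until the work of Arenas et al. [4].

We solve both problems without the automaton, in a query model patterned on Angluin's [2]. The learner keeps a table of weighted suffixes, which defines a random walk on prefixes. A string is generated too rarely when the walk started from that string tends to get lost before reaching the empty prefix. The main observation is that a lost walk has sampled from a very large set of suffixes. The suffix it found is therefore unlikely to be compatible with many prefixes, and it can enter the table with a large weight. A triangular matrix argument bounds the number of these insertions.

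### A. Limitations

The learned generator queries the target while it runs. It is not an automaton for offline analysis, so there is no conflict with [3]. The algorithms need counterexamples or examples, and they do not find a first attack unaided.

The results apply to the strings that a regular expression matches. For the strings it does not match, the cost is that of an NFA for the complement. For context-free languages we prove only a counting result, from uniform examples. The polynomials are not optimized, and we report no experiments.

### B. Contributions

**Exact learning of generators:** Theorem 1 learns a generator and a count from adversarial counterexamples, for every language of polynomial *ladder index*. This includes all regular expressions of polynomial size.

**Distribution-free learning:** Theorem 2 replaces the teacher with positive examples from any distribution. Theorem 3 shows that a fixed sample exercising every transition is not enough.

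**Counting without a grammar:** Theorem 4 estimates the size of an unknown, possibly ambiguous, context-free language.

The proofs are in the appendix.

## II. Preliminaries

### A. Notation

Fix an alphabet $\Sigma$ of size $k\ge2$, a length $m$ and a nonempty target $L\subseteq\Sigma^m$. Let $\ell=\lceil m\log_2k\rceil$. We write $\mathsf e$ for the empty string and $w_{\le t}$ for the prefix of $w$ of length $t$. For a suffix $y$, let
$$P(y)=\{x\in\Sigma^{m-|y|}:xy\in L\}.$$
Throughout, $0<\epsilon\le1/20$ and $0<\delta<1$.

Transducers may be nondeterministic, may move without reading, and may output a string on each transition. A transducer is *single-valued* if each input has at most one output.

### B. Ladders

**Definition 1.** A *ladder* is a sequence $(x_1,y_1),\dots,(x_r,y_r)$, with all $x_i$ of the same length, such that $x_iy_i\in L$ for all $i$ and $x_iy_j\notin L$ for all $j<i$. The *ladder index* of $L$ is the largest length of a ladder.

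This is the triangular rank of communication complexity [9], maximized over the positions at which a string can be cut.

**Lemma 1.** *The following sets of length-$m$ strings have the stated ladder index.*

1. *The strings accepted by an $n$-state NFA: at most $n$.*
2. *The strings given nonzero value by an $n$-state weighted automaton over any field: at most $n$.*
3. *The inputs on which an $n$-state transducer has an output accepted by an $s$-state NFA: at most $ns$.*
4. *The inputs on which two single-valued $n$-state transducers are both defined and differ: at most $3n^2$.*

Item 1 covers regular expressions. Item 3 describes the successful attacks on a sanitizer, and item 4 describes the cross-checking problem of [1].

Large alphabets can be encoded in binary. A symbolic automaton with $n$ states, whose guards consist of $r$ character ranges in total, becomes an NFA with $O(n+r\log k)$ states. For such targets our bounds are polynomial in $\log k$.

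### C. Learning Model

A *generator* is a randomized program, running in expected polynomial time, that may make membership queries. It outputs a member of $L$ or fails. We write $\mu(w)$ for the probability that it outputs $w$.

**Definition 2.** A generator *covers* $w\in L$ if $\mu(w)\ge(1-\epsilon)/|L|$.

A generator covering all of $L$ is within total variation distance $\epsilon$ of the uniform distribution on $L$. The learner has two kinds of queries:

- *Membership queries:* it submits $w$ and learns whether $w\in L$.
- *Equivalence queries:* it submits a generator. The teacher either confirms that it covers all of $L$ or returns an arbitrary uncovered $w\in L$.

The learner is given an upper bound $\tau$ on the ladder index. It is not given $|L|$.

## III. Learning Generators

**Technical Description.** The data structure is a weighted set of distinguishing suffixes.

**Definition 3.** A *table* $E$ is a set of entries $(y,\lambda)$, where $|y|<m$ and $\lambda$ is a power of two. An entry is *sound* if $\lambda|P(y)|\le1$. A table is sound if all its entries are.

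The table assigns a value to each prefix. Set $V(\mathsf e)=1$, and for $1\le|x|\le m$ set
$$V(x)=\max\{\lambda:(y,\lambda)\in E,\ xy\in L\},$$
with $\max\emptyset=0$. Computing $V(x)$ takes at most $|E|$ membership queries. All members of $L$ have the same value, which we denote by $\lambda_0$.

The *walk* moves among prefixes of positive value. At each step it stops with probability $q$. Otherwise it picks one of $k+1$ moves uniformly: delete the last symbol, or append one of the $k$ symbols. A move from $x$ to $x'$ is carried out with probability $\min\{1,V(x')/V(x)\}$. If the move is rejected or impossible, the walk stays where it is.

The *generator of $E$* runs up to $R$ walks from $\mathsf e$. It outputs the first stopping point of length $m$, and fails if there is none.

The parameters are
$$B=\tau m(\ell+1),\qquad R=\left\lceil4(B+1)\ln\tfrac2\epsilon\right\rceil,$$
$$S=\left\lceil\tfrac2\epsilon\ln\tfrac{2B}\delta\right\rceil,\qquad q=\frac{\delta}{4(k+1)mB^2S}.$$

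The learner starts with the sound table $\{(\mathsf e,2^{-\ell})\}$. It submits the generator of its current table until the teacher accepts. It aborts if the table exceeds $B$ entries or acquires a weight above 1.

**Processing Counterexamples.** Given a counterexample $w$, the learner inserts one entry, using the first case that applies.

1. *The value increases along $w$.* Suppose $V(w_{\le t})<V(w_{\le t+1})$ for some $1\le t<m$. Take an entry $(y,\lambda)$ attaining $V(w_{\le t+1})$ and insert $(w_{t+1}y,\lambda)$.
2. *A walk gets lost.* Run $S$ walks from $w$. Call a walk *lost* if it stops without visiting $\mathsf e$. For the first lost walk, let $x$ be the shortest string it visited and let $xz$ be its stopping point. Take an entry $(y,\lambda)$ attaining $V(xz)$ and insert $(zy,2V(x))$.
3. *No walk gets lost.* Insert $(\mathsf e,2\lambda_0)$.

In case 2 the visited strings form a connected part of the prefix tree. Hence $x$ is a prefix both of $w$ and of the stopping point.

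The learner cannot check soundness, since $P(y)$ may contain a large region that it has never seen. Soundness will instead follow from the randomness with which entries are found.

**Theorem 1.** *Let $L$ have ladder index at most $\tau$. Against any teacher, with probability at least $1-\delta$, the algorithm returns a generator covering all of $L$ after fewer than $\tau m(\ell+1)$ counterexamples. With further membership queries only, $|L|$ can then be estimated within a factor $1\pm O(\epsilon)$ with probability at least $1-\delta$. The learner, the generator and the estimator run in expected time polynomial in $\tau,m,k,1/\epsilon$ and $1/\delta$.*

## IV. Replacing the Equivalence Oracle

### A. Examples from an Arbitrary Distribution

Suppose the auditor has only a source of members of $L$, such as a log of attacks, with an unknown distribution $\mathcal D$.

**Technical Description.** Given $\gamma>0$, put $M=\lceil(2/\gamma)\ln(4(\ell+1)B/\delta)\rceil$ and divide $q$ by $2M$. For each $j=0,\dots,\ell$, run a copy of the learner starting from the table $\{(\mathsf e,2^{-j})\}$. Each copy processes fresh examples using cases 1 and 2 only. It finishes when $M$ consecutive examples cause no insertion.

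For each copy that finishes, estimate the probability that a walk from $\mathsf e$ stops at $\mathsf e$, to within $1/(4(B+1))$. Keep the copy if the estimate is at least $3/(4(B+1))$. Return the generator of the kept copy with the largest $\lambda_0$.

**Theorem 2.** *Let $L$ have ladder index at most $\tau$, and let $\mathcal D$ be any distribution on $L$. With probability at least $1-\delta$, the returned generator satisfies*
$$\Pr_{w\sim\mathcal D}\left[\mu(w)\ge\frac{1-\epsilon}{|L|}\right]\ge1-\gamma .$$
*The expected time is polynomial in $\tau,m,k,1/\epsilon,1/\gamma$ and $1/\delta$.*

For example, suppose that each example is uniform on $L$ with probability $1/K$ and otherwise comes from an arbitrary distribution on $L$. Taking $\gamma=\epsilon/K$ gives a generator within distance $2\epsilon$ of uniform.

### B. Transition Coverage Is Not Enough

A deterministic automaton can be learned from membership queries and a sample that exercises all its live transitions [10]. For NFAs this fails even when only a generator is required.

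**Theorem 3.** *There is a family of NFAs with $O(m^2)$ states, and one sample of size $O(m^2)$ exercising every transition of each of them, with the following property. Given this sample, any algorithm whose output is within total variation distance $1/2$ of uniform on $L$, for every member of the family, makes $2^{\Omega(m)}$ membership queries.*

## V. Counting Context-Free Attack Sets

When attacks are described by a context-free grammar, as in [1], the inputs that defeat a finite state sanitizer form a context-free language. Its ladder index can be exponential. We show that it can still be counted from uniform examples.

For an interval $I$ of positions, a *context* $c$ assigns symbols to the positions outside $I$. Write $c[x]$ for the result of filling $I$ with $x$, and let $F(c)=\{x:c[x]\in L\}$. Given a bound $n$ on the number of grammar rules, put
$$p=\frac{\epsilon}{2nm^3},\qquad K=\frac2p,\qquad\theta=\frac1{16K^2},\qquad\eta=\frac\epsilon{40m}.$$
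Write $a\approx_rb$ if $e^{-r\eta}b\le a\le e^{r\eta}b$.

**Definition 4.** A *source of accuracy $r$* consists of a set $Z$, a membership test for $Z$, a number $z$, and a sampler on $Z$ that returns each element with probability $\approx_r1/z$.

Summing these probabilities shows that $z\approx_r|Z|$.

**Technical Description.** For each interval $I$, draw $\lceil(2/p)\ln(3nm^2/\delta)\rceil$ examples and keep their contexts. Process the intervals in order of increasing length. For each kept context $c$, either build a source $Z_c\subseteq F(c)$ or discard $c$.

If $|I|=1$, compute $Z_c=F(c)$ exactly. Otherwise perform three steps.

1. *Combine.* Consider every pair of sources $Z',Z''$ on two intervals that split $I$. Estimate, to within $\theta$, the probability that their concatenated samples lie in $F(c)$. Call the pair *useful* if the estimate is at least $2\theta$, and discard $c$ if no pair is useful. Let
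$$W=F(c)\cap\bigcup_{\text{useful}}Z'Z'',\qquad A=\sum_{\text{useful}}z'z''.$$
To sample from $W$, choose a useful pair with probability $z'z''/A$ and draw from it. Accept if the result lies in $F(c)$ and in no earlier useful pair, as in [11]. Estimate the acceptance probability by $\hat\alpha$, to within a factor $e^{\eta}$, and put $\omega=A\hat\alpha$.

2. *Measure.* Store a list of samples from $W$. For any context $d$, let $\varphi(d)$ be the fraction of this list lying in $F(d)$. Call $d$ *heavy* if $\varphi(d)\ge\theta$. Next store a list of fresh examples $d[y]$. For $x\in W$, let $\psi(x)$ be the average over this list of the quantity that equals $1/\varphi(d)$ when $d$ is heavy, $y\in W$ and $d[x]\in L$, and equals 0 otherwise. Set $Z_c=\{x\in W:\psi(x)\ge\theta\}$.

3. *Replace the sampler.* To sample from $Z_c$, draw fresh examples $d[x]$ until one is accepted. Accept with probability $\theta/\psi(x)$ if $d$ is heavy and $x\in Z_c$, and reject otherwise. Estimate the acceptance probability by $\hat\beta$, to within $\eta\theta^2/4$. Discard $c$ if $\hat\beta<\theta^2$. Otherwise put $z=\hat\beta\omega/\theta$.

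The output is the number $z$ for the full interval. The sampler of step 3 never calls the samplers of shorter intervals, which is what keeps the running time polynomial.

**Theorem 4.** *Let $L$ be the set of length-$m$ strings of an unknown grammar in Chomsky normal form with at most $n$ rules. From membership queries and independent uniform members of $L$, the algorithm estimates $|L|$ within a factor $1\pm\epsilon$ with probability at least $1-\delta$. It runs in time polynomial in $n,m,k,1/\epsilon$ and $1/\delta$.*

## VI. Related Work

Polynomial time exact learning is known for deterministic automata [2], for deterministic symbolic automata with learnable guards [1], [14], and for weighted automata whose values can be queried [12]. The algorithm NL* [13] outputs nondeterministic automata, but its guarantee is in terms of deterministic size. Each of these size measures can be exponential in the size of an NFA.

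Learning a generator was formalized by Kearns et al. [8]. The closest problem to ours is the inverse uniform generation of De, Diakonikolas and Servedio [7]. From uniform positive examples and no queries, they obtain polynomial time for halfspaces, quasi-polynomial time for DNF, and cryptographic hardness for 3-CNF. Kalavasis, Li and Zampetakis [15] build samplers from PAC learners together with counting and sampling routines. We grant the generator more, namely oracle access, and in return handle all NFAs under arbitrary example distributions.

Koehler, Lee and Vuong [16] sample from distributions with few modes by starting a Markov chain at data points. Kakade et al. [17] learn hidden Markov models from conditional queries. Bousquet, Livni and Moran [20] study generators corrected by an adversarial discriminator. Grammar inference tools for fuzzing, such as GLADE [18], combine examples and membership queries heuristically.

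With the automaton or grammar in hand, approximate counting was first achieved in quasi-polynomial time [19], and then in polynomial time for NFAs [4] and for context-free grammars [5]. These algorithms all work on the states or nonterminals of their input.

Our walk is a variant of the walk of Sinclair and Jerrum [6], which assumes that approximate counts are available at the nodes of the tree. The new step is to learn suitable values from lost walks. Section V uses the union estimator of Karp and Luby [11] and the idea, from distributional learning [21], of representing a nonterminal by a context.

## VII. Conclusions and Future Work

Regular expressions and finite state sanitizers can be learned in polynomial time as generators with oracle access, from positive counterexamples alone. Two questions remain open. The first is whether Theorems 1 and 2 extend to context-free languages. The second is whether the generator can do without the oracle once learning is over.

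## References

[1] G. Argyros, I. Stais, A. Kiayias, and A. D. Keromytis, "Back in black: Towards formal, black box analysis of sanitizers and filters," *IEEE S&P*, 2016.

[2] D. Angluin, "Learning regular sets from queries and counterexamples," *Inf. Comput.*, 1987.

[3] D. Angluin and M. Kharitonov, "When won't membership queries help?" *JCSS*, 1995.

[4] M. Arenas, L. A. Croquevielle, R. Jayaram, and C. Riveros, "#NFA admits an FPRAS," *J. ACM*, 2021.

[5] K. S. Meel and A. de Colnet, "#CFG and #DNNF admit FPRAS," *SODA*, 2026.

[6] A. Sinclair and M. Jerrum, "Approximate counting, uniform generation and rapidly mixing Markov chains," *Inf. Comput.*, 1989.

[7] A. De, I. Diakonikolas, and R. A. Servedio, "Inverse problems in approximate uniform generation," arXiv:1211.1722.

[8] M. Kearns, Y. Mansour, D. Ron, R. Rubinfeld, R. Schapire, and L. Sellie, "On the learnability of discrete distributions," *STOC*, 1994.

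[9] L. Lovász and M. Saks, "Communication complexity and combinatorial lattice theory," *JCSS*, 1993.

[10] D. Angluin, "A note on the number of queries needed to identify regular languages," *Inf. Control*, 1981.

[11] R. Karp and M. Luby, "Monte-Carlo algorithms for enumeration and reliability problems," *FOCS*, 1983.

[12] A. Beimel, F. Bergadano, N. Bshouty, E. Kushilevitz, and S. Varricchio, "Learning functions represented as multiplicity automata," *J. ACM*, 2000.

[13] B. Bollig, P. Habermehl, C. Kern, and M. Leucker, "Angluin-style learning of NFA," *IJCAI*, 2009.

[14] G. Argyros and L. D'Antoni, "The learnability of symbolic automata," *CAV*, 2018.

[15] A. Kalavasis, S. Li, and M. Zampetakis, "PAC learning to sample: On computational aspects of language generation," arXiv:2611.33464.

[16] F. Koehler, H. Lee, and T.-D. Vuong, "Efficiently learning and sampling multimodal distributions with data-based initialization," arXiv:2411.09117.

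[17] S. Kakade, A. Krishnamurthy, G. Mahajan, and C. Zhang, "Learning hidden Markov models using conditional samples," arXiv:2302.14753.

[18] O. Bastani, R. Sharma, A. Aiken, and P. Liang, "Synthesizing program input grammars," *PLDI*, 2017.

[19] V. Gore, M. Jerrum, S. Kannan, Z. Sweedyk, and S. Mahaney, "A quasi-polynomial-time algorithm for sampling words from a context-free language," *Inf. Comput.*, 1997.

[20] O. Bousquet, R. Livni, and S. Moran, "Synthetic data generators: Sequential and private," *NeurIPS*, 2020.

[21] A. Clark, "Learning context free grammars with the syntactic concept lattice," *ICGI*, 2010.

## Appendix

### A. Bounds on the Ladder Index

*Proof (of Lemma 1).* Fix a ladder.

(1) Choose an accepting run on each $x_iy_i$ and record its state after $x_i$. If two indices $j<i$ had the same state, then $x_iy_j$ would be accepted.

(2) Let $f$ be the function computed by the automaton. The matrix $(f(x_iy_j))$ is triangular with nonzero diagonal, and it has rank at most $n$.

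(3) The product of the transducer with the NFA reading its output is an NFA with $ns$ states. Apply (1).

(4) Choose accepting runs of both transducers on each $x_iy_i$, and cut them after $x_i$. Group the indices by the pair of states at the cut. Within a group, single-valuedness implies that transducer $b\in\{1,2\}$ outputs $u^b_iv^b_j$ on $x_iy_j$, where $u^b_i$ and $v^b_i$ are its outputs before and after the cut in run $i$.

Encode output strings injectively as integers $N(\cdot)$, using nonzero digits in a base $a$. The difference of the two encoded outputs on $x_iy_j$ is
$$N(u^1_i)\,a^{|v^1_j|}-N(u^2_i)\,a^{|v^2_j|}+\bigl(N(v^1_j)-N(v^2_j)\bigr).$$
This matrix has rank at most 3 and is triangular with nonzero diagonal. Each of the $n^2$ groups therefore has at most three members. ∎

### B. Analysis of the Walk

Let $Q(u,v)$ be the probability that one step from $u$ leads to $v$ without stopping. For neighbors $u,v$ in the prefix tree,
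$$V(u)Q(u,v)=\frac{1-q}{k+1}\min\{V(u),V(v)\}=V(v)Q(v,u).\tag{1}$$
A walk from $u$ stops at $v$ with probability $D(u,v)=q\sum_{s\ge0}Q^s(u,v)$. Let $h(v)$ be the probability that a walk from $v$ visits $\mathsf e$, and let $\rho=D(\mathsf e,\mathsf e)$. By (1) and the Markov property,
$$D(\mathsf e,v)=V(v)D(v,\mathsf e)=V(v)h(v)\rho.\tag{2}$$

**Lemma 2.** *For every table and every $w\in L$,*
$$\mu(w)\ge\frac{h(w)}{|L|}\left(1-e^{-R\rho\lambda_0|L|}\right).$$
*If the table is sound, then $\rho\ge1/(|E|+1)$.*

*Proof.* By (2), one walk from $\mathsf e$ stops in $L$ with some probability $a\le b$, where $b=\rho\lambda_0|L|$. The expected number of walks that the generator runs is $g(a)=\sum_{i<R}(1-a)^i$, and
$$\mu(w)=g(a)\lambda_0D(w,\mathsf e)=g(a)\,b\,h(w)/|L|.\tag{3}$$
If $b>1$, the claim follows from $g(a)\ge1$. Otherwise $g(a)b\ge g(b)b=1-(1-b)^R\ge1-e^{-Rb}$.

For the second claim, sum (2) over $v$:
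$$1\le\rho\sum_vV(v)\le\rho\Bigl(1+\sum_{(y,\lambda)\in E}\lambda|P(y)|\Bigr)\le\rho(1+|E|).\qquad∎$$

**Lemma 3.** *Suppose that $E$ is sound, $w\in L$, and case 1 does not apply to $w$. The probability that a walk from $w$ is lost and yields an unsound entry is at most $2q(k+1)m|E|$.*

*Proof.* Soundness gives $V\le1$. Since case 1 does not apply, $V$ is positive and nonincreasing along the path from $\mathsf e$ to $w$.

Fix a nonempty prefix $x$ of $w$, and let $Q_x$ be the restriction of $Q$ to strings extending $x$. For $V(xz)>0$, let $\pi(x,z)$ be the probability that $x$ is the shortest string visited and that the walk stops at $xz$. The Markov property at the first visit to $x$, followed by (1), gives
$$\pi(x,z)\le q\sum_sQ_x^s(x,xz)=q\,\frac{V(xz)}{V(x)}\sum_sQ_x^s(xz,x).$$

The last sum is the expected number of steps that a walk from $xz$ spends at $x$ before it stops or reaches the parent of $x$. The parent has value at least $V(x)$. Hence each step at $x$ ends this process with probability at least $1/(k+1)$, and the sum is at most $k+1$. Therefore
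$$\pi(x,z)V(x)\le q(k+1)V(xz).\tag{4}$$

For a lost walk, let $\xi=2V(x)|P(zy)|$, where $(y,\lambda)$ is the chosen entry with $\lambda=V(xz)$. For any other walk, let $\xi=0$. The new entry is unsound exactly when $\xi>1$. Apply (4) and group the terms by the chosen entry:
$$\mathbb E\,\xi\le2q(k+1)\sum_x\ \sum_{(y,\lambda)\in E}\lambda\sum_{z\,:\,|xzy|=m}|P(zy)|.$$
When the innermost sum is nonempty, it equals $|P(y)|$, because it counts the members of $P(y)$ according to their last $|z|$ symbols. Soundness now gives $\mathbb E\,\xi\le2q(k+1)m|E|$, and Markov's inequality finishes the proof. ∎

**Lemma 4.** *Every sound table reached by the algorithm has at most $B$ entries.*

*Proof.* Each inserted entry $(y',\lambda')$ has a witness $x'$ with $x'y'\in L$ and $V(x')<\lambda'$ just before the insertion. In the three cases the witnesses are $w_{\le t}$, $x$ and $w$.

Consider the inserted entries with a given suffix length and a given weight, in order of insertion. The witness of a later entry cannot be completed by the suffix of an earlier one, since its value would then already have been at least that weight. These entries and their witnesses thus form a ladder, so there are at most $\tau$ of them. The initial entry is alone in its class.

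There are $m$ suffix lengths. Every weight is at least $2^{-\ell}$ and, by soundness, at most 1. Hence there are at most $m(\ell+1)$ classes. ∎

### C. Proofs of the Learning Theorems

*Proof (of Theorem 1).* By Lemma 4, at most $B$ rounds begin with a sound table. We bound the probability that one of them inserts an unsound entry.

Case 1 is always sound, because $|P(ay)|\le|P(y)|$ for every symbol $a$.

Case 2 involves at most $BS$ walks in total. By Lemma 3, it produces an unsound entry with probability at most $2q(k+1)mB^2S=\delta/2$.

Case 3 is unsound only if $\lambda_0|L|>1/2$. In that situation, Lemma 2 and the choice of $R$ give
$$\mu(w)\ge h(w)(1-\epsilon/2)/|L|.$$
Since $w$ is uncovered, $h(w)<1-\epsilon/2$. All $S$ walks then visit $\mathsf e$ with probability at most $e^{-S\epsilon/2}\le\delta/(2B)$.

Thus the table stays sound with probability at least $1-\delta$. Every counterexample adds an entry, so the teacher accepts after fewer than $B$ counterexamples. A walk takes $1/q$ steps in expectation and $O(B)$ queries per step, which gives the time bounds.

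It remains to count. For the final table, (3) and soundness give $D(w,\mathsf e)\ge(1-\epsilon)/R$ for every $w\in L$. Also $1\le g(a)\le R$. Both quantities can therefore be estimated to relative error $\epsilon$ by polynomially many simulations. By (3), so can $\mu(w)$.

The numbers $\mu(w)-(1-\epsilon)/|L|$ are nonnegative and sum to at most $\epsilon$. If $\mu(w)>(1+9\epsilon)/|L|$, the corresponding number is at least $10\epsilon\mu(w)/(1+9\epsilon)$. Such strings therefore have total probability at most $(1+9\epsilon)/10<0.15$. The generator fails with probability at most $\epsilon\le0.05$.

Hence, with probability at least $0.8$, one run of the generator returns a string $w$ with $1/\mu(w)=(1\pm O(\epsilon))|L|$. The median of $O(\log(1/\delta))$ such estimates has the required accuracy and confidence. ∎

*Proof (of Theorem 2).* Let $j^*=\lceil\log_2|L|\rceil$. Copy $j^*$ starts with a sound table and has $\lambda_0|L|>1/2$. It runs at most $BMS$ walks. By Lemma 3 and the new value of $q$, it stays sound except with probability $\delta/4$. It then finishes by Lemma 4, and has $\rho\ge1/(B+1)$ by Lemma 2.

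Call a table *bad* if $\Pr_{w\sim\mathcal D}[h(w)<1-\epsilon/2]>\gamma$. An example with $h(w)<1-\epsilon/2$ causes an insertion with probability at least $1/2$. A bad table therefore survives $M$ examples with probability at most $e^{-\gamma M/2}$. At most $(\ell+1)B$ tables occur over all copies. Except with probability $\delta/4$, no copy finishes with a bad table.

Use enough simulations that all estimates of $\rho$ are accurate except with probability $\delta/4$. Then copy $j^*$ is kept. The returned copy consequently has $\lambda_0|L|>1/2$ and $\rho\ge1/(2(B+1))$.

The first part of Lemma 2 does not require soundness. It shows that the returned generator covers every $w$ with $h(w)\ge1-\epsilon/2$, and these strings have $\mathcal D$-probability at least $1-\gamma$. ∎

*Proof (of Theorem 3).* Let $\Sigma=\{0,1\}$ and let $m$ be divisible by 20. Let $H$ be the set of strings with at most $m/4$ ones. For a set $J$ of $m/10$ positions, let $T_J$ be the set of strings that are zero on $J$. Put $L_J=H\cup T_J$.

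An NFA for $L_J$ is the disjoint union of a layered counting automaton for $H$ and a chain for $T_J$. The sample consists of $O(m^2)$ members of $H$ exercising the first automaton, together with all strings having at most one 1. It does not depend on $J$, and it also exercises every transition of the chain.

Choose $J$ uniformly. A fixed string outside $H$ lies in $T_J$ with probability at most $(3/4)^{m/10}$. Take an algorithm making $N$ queries, including those used for generation, and compare its run on $L_J$ with its run on $H$. A union bound over its queries and its output shows that it outputs a member of $L_J\setminus H$ with probability at most $(N+1)(3/4)^{m/10}$.

On the other hand, $|H|\le2^{0.82m}$ and $|T_J|=2^{0.9m}$. The uniform distribution therefore gives $L_J\setminus H$ probability $1-o(1)$. Hence $N=2^{\Omega(m)}$. ∎

### D. Proof of the Counting Theorem

*Proof (of Theorem 4).* We first check the sources, and then show that they capture almost all of $L$.

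*Accuracy and running time.* Every estimate uses fresh randomness. Choose the lists in step 2 long enough that all values of $\varphi$ and $\psi$ are within $\eta\theta/4$ of their expectations. Their summands are bounded by $1/\theta$, and there are at most $k^m$ arguments. By Hoeffding's inequality, polynomial length suffices. Allow total failure probability $\delta/3$ for all estimates, and assume that they succeed.

We show by induction that sources on $I$ have accuracy $4(|I|-1)$. This is clear for $|I|=1$. For $|I|>1$, a pair of sources splitting $I$ has combined accuracy $r=4(|I|-2)$.

One trial in step 1 accepts each $x\in W$ with probability $\approx_r1/A$. If there are $J$ useful pairs, the pair with the largest $z'z''$ shows that a trial succeeds with probability at least $\theta/(2J)$. So this step is efficient, and $(W,\omega)$ is a source of accuracy $r+1$.

For heavy $d$ it follows that $|F(d)\cap W|\approx_{r+2}\omega\varphi(d)$. For $x\in W$, put
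$$\nu(x)=\frac{|\{d\text{ heavy}:d[x]\in L\}|}{|L|}.$$
Since the examples are uniform,
$$\mathbb E\,\psi(x)=\sum_{d\text{ heavy},\ d[x]\in L}\frac{|F(d)\cap W|}{|L|\,\varphi(d)}\approx_{r+2}\omega\nu(x).\tag{5}$$
One trial in step 3 therefore accepts each $x\in Z_c$ with probability $\nu(x)\theta/\psi(x)\approx_{r+3}\theta/\omega$. If $c$ is not discarded, a trial succeeds with probability $\approx_1\hat\beta\ge\theta^2$. The new source thus has accuracy $r+4$, as required.

Membership of a string in all sources on subintervals is computed once, in order of increasing length, using the stored lists. This takes polynomial time. Each sample needs $O(\theta^{-2})$ trials in expectation. A polynomial cutoff on the total time adds failure probability at most $\delta/3$.

*Pruning the grammar.* An *item* $v$ is a nonterminal together with an interval. A *step* is a rule together with the interval it expands and, for a binary rule, the split point. There are at most $nm^3$ steps.

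Given a set of allowed steps, let $X_v$ be the set of strings derivable from $v$. Let $C_v$ be the set of contexts derivable from the start symbol with a hole at $v$. Then $C_v[X_v]\subseteq L$.

Start with all steps allowed. As long as some allowed step expands an item with $|C_v||X_v|<p|L|$, delete that step and recompute the sets. A deletion loses only strings of $C_v[X_v]$, so it loses fewer than $p|L|$ strings. At the end, the root item derives at least $(1-\epsilon/2)|L|$ strings. Every item with $X_v\ne\emptyset$, which we call *live*, satisfies
$$|C_v||X_v|\ge p|L|.\tag{6}$$

Call $c\in C_v$ *good* if $|F(c)|\le K|X_v|$. Since $\sum_c|F(c)|=|L|$, at most $|L|/K$ members of $C_v[X_v]$ have a context that is not good. By (6), a uniform example has a good context for a live $v$ with probability at least $p/2$. There are at most $nm^2$ live items. Except with probability $\delta/3$, the algorithm keeps a good context for each of them.

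*Good contexts retain their items.* We prove by induction that if $c$ is a kept good context for a live item $v$, then $c$ is not discarded and $X_v\subseteq Z_c$. This is immediate for intervals of length one.

For the inductive step, note that $e^{8m\eta}<2$. Hence each source, and each pair splitting an interval, gives every element at least half of its uniform probability.

Consider a surviving step from $v$ to $v',v''$. By induction there are sources $Z'\supseteq X_{v'}$ and $Z''\supseteq X_{v''}$, each at most $K$ times larger than the set it contains. Their concatenated samples lie in $X_{v'}X_{v''}\subseteq F(c)$ with probability at least $1/(2K^2)=8\theta$, so the pair is useful. Applying this to every surviving step at $v$ gives $X_v\subseteq W$. Since $c$ is good, $|W|\le K|X_v|$.

Every $d\in C_v$ accepts all of $X_v$. Thus $\mathbb E\,\varphi(d)\ge1/(2K)\ge2\theta$, and $d$ is heavy. For $x\in X_v$, (6) now gives
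$$\nu(x)\ge|C_v|/|L|\ge p/|W|.$$
By (5), $\mathbb E\,\psi(x)\ge p/2\ge2\theta$, so $x\in Z_c$. Finally, a trial in step 3 succeeds with probability at least $\theta|X_v|/(2|W|)\ge\theta/(2K)\ge2\theta^2$. So $c$ is not discarded, which completes the induction.

The empty context is good for the root. Its source therefore has between $(1-\epsilon/2)|L|$ and $|L|$ elements. Its number $z$ is within a factor $e^{4m\eta}=e^{\epsilon/10}$ of that size. Hence $z=(1\pm\epsilon)|L|$. ∎
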